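# SHORT PROOFS OF TWO THEOREMS ON CONVEX PROCESSES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give short proofs, from the definitions, of the two principal theorems in Robinson's paper on normed convex processes. The first says that a closed convex process from one Banach space onto another is an open mapping. The second bounds the inverse of $T-\Delta$ on the range of $T$, when $T$, $T^{-1}$ and $\Delta$ are normed and $\|T^{-1}\|\,\|\Delta\|<1$, under Robinson's assumptions on completeness, closedness, domains and ranges. Both are reduced to the same inclusion between sets. For the open mapping theorem this inclusion is obtained by summing one series, with no appeal to the Baire category theorem or to any other theorem of functional analysis.

## 1. Introduction

Let $X$ and $Y$ be real normed spaces. Following Rockafellar [10], we call a set-valued mapping $T$ from $X$ into $Y$ a *convex process* when

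$$\operatorname{graph}T:=\{(x,y)\mid y\in Tx\}$$

is a convex cone containing the origin. Thus $0\in T0$, $Tx+Tx'\subset T(x+x')$, and $T(\lambda x)=\lambda Tx$ for $\lambda>0$. The process is *closed* when its graph is closed. The projections of the graph on $X$ and $Y$ are the convex cones $\operatorname{dom}T$ and $\operatorname{range}T$, and interchanging the two coordinates gives the convex process $T^{-1}$. We call $T$ *normed* when

$$\|T\|:=\sup_{x\in\operatorname{dom}T,\ \|x\|\le1}\ \inf_{y\in Tx}\|y\|$$

is finite.

Robinson [9, Theorems 2 and 5] extended two facts about linear operators to this setting: the open mapping theorem, and the bound for the inverse of a perturbed operator. His stability results for inequalities and equations rest on these two extensions. We prove both under his original hypotheses.

The usual proof of the open mapping theorem, Robinson's included, starts from the image $C$ of the unit ball. It finds a ball in the closure of a multiple of $C$ by Baire's theorem, moves that ball to the origin, and removes the closure by successive approximation. The last step, however, does not require density. It is enough that every point of the unit ball lie within distance $\frac12$ of one fixed multiple of $C$. This weaker statement has a direct proof of a few lines, modeled on Sokal's proof of the uniform boundedness theorem [11], which replaces all the earlier steps. For the perturbation theorem, the corresponding statement follows at once from the definition of the norm.

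The approximation step is carried out in §2, and the two theorems follow in §§3 and 4. In §5 we compare the proofs with earlier ones and say which ideas are borrowed.

Throughout, $B$ and $U$ are the closed unit balls of $X$ and $Y$, and $T(P):=\bigcup_{x\in P}Tx$. The norm of a process is used through the following observation:

$$\text{if } t>\|T\| \text{ and } x\in\operatorname{dom}T,\text{ then some } y\in Tx \text{ has } \|y\|\le t\|x\|. \tag{1}$$

For $x\ne0$ this follows by scaling, and for $x=0$ we take $y=0$. The difference $(T-\Delta)x:=Tx-\Delta x$ of two convex processes is a convex process with domain $\operatorname{dom}T\cap\operatorname{dom}\Delta$. By (1), it is normed if $T$ and $\Delta$ are.

## 2. From approximate to exact solutions

In this section we put the method of successive approximation into a form that serves for both theorems.

**Lemma.** *Let $S$ be a convex process from a Banach space $X$ into a normed space $Y$. Assume one of the following:*

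(i) *$S$ is closed.*

(ii) *$S$ is normed, $\operatorname{dom}S$ is closed, and every set $Sx$ is closed.*

*If a bounded set $A\subset Y$ satisfies*

$$A\subset S(mB)+\theta A \tag{2}$$

*with $m>0$ and $0<\theta<1$, then $A\subset S\big(m(1-\theta)^{-1}B\big)$.*

**Proof.** Given $y_0\in A$, use (2) repeatedly to find $x_k\in mB$ and $y_{k+1}\in A$ with $y_k-\theta y_{k+1}\in Sx_k$. Put $w_n:=\sum_{k<n}\theta^kx_k$. Multiplying by $\theta^k$ and adding, we get

$$y_0-\theta^ny_n\in Sw_n .$$

The left side tends to $y_0$, and $w_n$ tends to a point $w$ with $\|w\|\le m/(1-\theta)$. Under (i) it follows that $y_0\in Sw$.

Under (ii), the tail $w-w_n=\sum_{k\ge n}\theta^kx_k$ lies in the closed convex cone $\operatorname{dom}S$, so (1) provides $e_n\in S(w-w_n)$ with $e_n\to0$. The points $y_0-\theta^ny_n+e_n$ belong to the closed set $Sw$, and again $y_0\in Sw$. ∎

## 3. The open mapping theorem

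We now obtain (2) from surjectivity.

**Theorem 1** ([9, Theorem 2]). *Suppose that $X$ and $Y$ are Banach spaces and that $T$ is a closed convex process from $X$ into $Y$ with range $Y$. Then $U\subset T(MB)$ for some $M>0$, and $T(Q)$ is open for every open set $Q\subset X$.*

**Proof.** Put $C:=T(B)$. For $\lambda,\mu>0$ we have $\lambda C=T(\lambda B)$ and $\lambda C+\mu C\subset(\lambda+\mu)C$, and by hypothesis $Y=\bigcup_{n\ge1}nC$. We claim that

$$U\subset mC+\tfrac12U\quad\text{for some } m>0. \tag{3}$$

Suppose not. Then, by scaling, $rU\not\subset mC+\frac12rU$ for all $r,m>0$. Put $s_0:=0$. Given $s_{n-1}$, choose $k_n>0$ with $-s_{n-1}\in k_nC$, then choose

$$v_n\in3^{-n}U\quad\text{with}\quad v_n\notin(n+k_n)C+\tfrac12\,3^{-n}U,$$

and put $s_n:=s_{n-1}+v_n$. The sums $s_n$ converge to some $s\in Y$, and $\|s_n-s\|\le\sum_{j>n}3^{-j}=\frac12\,3^{-n}$. But $s\in nC$ for some $n\ge1$, and for that $n$,

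$$v_n=s+(-s_{n-1})+(s_n-s)\in nC+k_nC+\tfrac12\,3^{-n}U,$$

contrary to the choice of $v_n$. This proves (3).

Case (i) of the lemma, with $A=U$ and $\theta=\frac12$, gives $U\subset T(MB)$ for $M:=2m$. If $Q$ is open, $x\in Q$ and $y\in Tx$, take $\epsilon>0$ with $x+\epsilon MB\subset Q$. Then $y+\epsilon U\subset Tx+T(\epsilon MB)\subset T(Q)$, so $T(Q)$ is open. ∎

**Corollary** (closed graph theorem [9]). *If $X$ and $Y$ are Banach spaces, every closed convex process $T$ from $X$ into $Y$ with domain $X$ is normed.*

**Proof.** Theorem 1, applied to $T^{-1}$, gives $B\subset T^{-1}(MU)$ for some $M$. Hence $\|T\|\le M$. ∎

## 4. The inverse of a perturbed process

Here the perturbation itself supplies the error term in (2). We write $S^{-1}_R$ for the process that agrees with $S^{-1}$ on a convex cone $R$ containing $0$ and is empty elsewhere.

**Theorem 2** ([9, Theorem 5]). *Suppose that $T$ and $\Delta$ are convex processes from a Banach space $X$ into a normed space $Y$, and put $K:=\operatorname{dom}T$ and $R:=\operatorname{range}T$. Assume that*

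- *$T$, $T^{-1}$ and $\Delta$ are normed, with $\|T^{-1}\|\,\|\Delta\|<1$;*
- *$K\subset\operatorname{dom}\Delta$ and $\Delta(K)\subset R$;*
- *$K$ is closed, as is $(T-\Delta)x$ for every $x\in K$.*

*Then $R\subset\operatorname{range}(T-\Delta)$, and the convex process $(T-\Delta)^{-1}_R$ is normed, with*

$$\|(T-\Delta)^{-1}_R\|\le\frac{\|T^{-1}\|}{1-\|T^{-1}\|\,\|\Delta\|}.$$

**Proof.** The process $S:=T-\Delta$ has domain $K$ and satisfies condition (ii) of the lemma. Take $\tau>\|T^{-1}\|$ and $\delta>\|\Delta\|$ with $\theta:=\tau\delta<1$, and let $A:=R\cap U$.

For $y\in A$, two applications of (1) give $x\in\tau B$ with $y\in Tx$, and $z\in\Delta x$ with $\|z\|\le\theta$. Since $z$ belongs to the cone $R$, we have $z\in\theta A$. Hence

$$y=(y-z)+z\in S(\tau B)+\theta A .$$

The lemma yields $R\cap U\subset S\big(\tau(1-\theta)^{-1}B\big)$. By homogeneity $R\subset\operatorname{range}S$, and $\|S^{-1}_R\|\le\tau/(1-\tau\delta)$. Now let $\tau\downarrow\|T^{-1}\|$ and $\delta\downarrow\|\Delta\|$. ∎

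The hypotheses of Theorem 2 do not force $T-\Delta$ to be closed, which is why the lemma needs its second case. An example from [9, §5] shows this. Let $X=\mathbf R^2$, $Y=\mathbf R$ and $\Delta x=\{0\}$ for all $x$. Let $T(a,b)$ be $[0,\infty)$ for $b>0$, $[\,|a|,\infty)$ for $b=0$, and empty for $b<0$. All the hypotheses hold. However, $0\in T(1,b)$ for every $b>0$, while $0\notin T(1,0)$.

## 5. Relation to earlier proofs

Case (i) of the lemma is the classical iteration of Banach and Schauder (see [1]), which also underlies Jameson's theory of convex series [5]. The use of the tail $w-w_n$ in case (ii) is taken from Robinson [9].

The series that proves (3) is a "gliding hump," a device that goes back to Hahn and Banach. The ratio $\frac13$ and the estimate of the tail are those of Sokal [11]. We also recall from [8] a derivation of the linear open mapping theorem from the uniform boundedness theorem, which likewise passes through approximation with error $\frac12$, by way of a sequence of auxiliary norms. In §3 the hump is applied to the set $C$ itself. The constants $k_n$ absorb the partial sums, so neither auxiliary norms nor symmetry of $C$ is needed. The construction is related to the nested-ball proof of Baire's theorem. We have not seen it used for Theorem 1, although its linear case may well be folklore.

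The other proofs of Theorem 1 and its close relatives that we know all depend on a prior theorem. Baire's theorem is used in [9] and in the treatment by convex series [5]. Zabreiko's lemma [12], itself proved by a category argument followed by iteration, is used for linear relations in [7] and for cone-valued mappings in [6]. De Jeu and Messerschmidt [2] show that a Minkowski norm is complete and then invoke the bounded inverse theorem. Ioffe [4, §7.2.2] uses a general regularity criterion on the way to the Robinson–Ursescu theorem.

The simplification claimed for Theorem 1 concerns the complete argument. The shortest of these routes, written out in full, consists of a proof of Baire's theorem, its application to the closures of the sets $nC$, a translation to the origin, and the iteration. The paragraph proving (3) is about as long as the first of these steps and does the work of the first three. If Baire's theorem is granted without proof, the two arguments are of about equal length.

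For Theorem 2, the only earlier proof in the stated generality that we know is Robinson's. Perturbation theorems of Lyusternik–Graves type (see [3]) assume a closed or locally closed graph, and so do not cover the example in §4. Robinson runs an induction with three hypotheses and a sequence of tolerances, followed by a separate Cauchy estimate. In §4 these are replaced by one verification of (2), and the iteration is the one already used for Theorem 1.

## REFERENCES

1. S. Banach, *Théorie des opérations linéaires*, Monografje Matematyczne, vol. 1, Warsaw, 1932.
2. M. de Jeu and M. Messerschmidt, *A strong open mapping theorem for surjections from cones onto Banach spaces*, Adv. Math. 259 (2014), 43–66.
3. A. L. Dontchev and R. T. Rockafellar, *Implicit functions and solution mappings*, 2nd ed., Springer, New York, 2014.
4. A. D. Ioffe, *Metric regularity. Theory and applications – a survey*, arXiv:1505.07920.
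5. G. J. O. Jameson, *Convex series*, Proc. Cambridge Philos. Soc. 72 (1972), 37–47.
6. M. Messerschmidt, *Strong Klee–Andô theorems through an open mapping theorem for cone-valued multi-functions*, arXiv:1606.00249.
7. R. S. Monahan and P. L. Robinson, *The closed graph theorem is the open mapping theorem*, arXiv:1912.02626.
8. MathOverflow discussion, *Is there a simple direct proof of the Open Mapping Theorem from the Uniform Boundedness Theorem?*, with an answer by N. Eldredge (cited from memory).
9. S. M. Robinson, *Normed convex processes*, Trans. Amer. Math. Soc. 174 (1972), 127–140.
10. R. T. Rockafellar, *Convex analysis*, Princeton Univ. Press, Princeton, N. J., 1970.
11. A. D. Sokal, *A really simple elementary proof of the uniform boundedness theorem*, Amer. Math. Monthly 118 (2011), 450–452.
12. P. P. Zabreiko, *A theorem for semiadditive functionals*, Functional Anal. Appl. 3 (1969), 70–72.
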